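# The Lipschitz-type condition in an adaptive extragradient algorithm for equilibrium problems on Hadamard manifolds: thresholds and lower bounds

Claude

*Autonomous unpublished manuscript*

**Keywords:** Equilibrium problem; Hadamard manifolds; Extragradient method; Adaptive step size; Lipschitz-type condition; Lower bound

**Abstract.** The first adaptive extragradient algorithm of Tan, Qin and Yao takes two proximal steps whose sizes have a fixed ratio $\chi$. It was analyzed under a Lipschitz-type condition in product form. We determine when it converges under Mastroeni's weaker condition, for bifunctions that are uniformly Lipschitz in the second variable on bounded sets, a property that is automatic without constraints. Convergence is guaranteed for monotone problems exactly when $\chi\ne1$, for strongly pseudomonotone problems exactly when $\chi>1$, and for pseudomonotone problems for no $\chi$. For strongly pseudomonotone problems and $\chi>1$, the worst-case error after $n$ iterations is $\exp(-\Theta(\sqrt{\ln n}))$. For every $\chi$, the guarantee of $R$-linear convergence is lost once the product condition is relaxed by any unbounded nondecreasing function of the ratio of its two distances. The positive results hold on every Hadamard manifold, and the counterexamples lie in the Euclidean plane. Those with $\chi>1$ use the nonincreasing version of the step size rule.

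## 1. Introduction

This paper asks how far the Lipschitz-type hypothesis of Tan, Qin and Yao [1] can be weakened. Let $C$ be a nonempty, closed and convex subset of a Hadamard manifold $\mathcal M$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem (EP), studied in this setting by Colao et al. [2], is to

$$\text{find } s^*\in C \text{ such that } f(s^*,y)\ge0\quad(\forall y\in C).\tag{1.1}$$

We write $\Omega$ for its solution set. Explicit methods for (1.1) depend on an upper bound for

$$\Delta(x,y,z):=f(x,z)-f(x,y)-f(y,z).$$

In Euclidean spaces, Quoc et al. [3] carried Korpelevich's extragradient method [4] over to (1.1) under Mastroeni's condition [5],

$$\Delta(x,y,z)\le\gamma\big(d^2(x,y)+d^2(y,z)\big)\quad(\forall x,y,z\in C).\tag{1.2}$$

Hieu et al. [6] removed the need to know $\gamma$ by comparing the two sides of (1.2) along the iterates. For Hadamard manifolds, see [7] for fixed step sizes and [8,9] for adaptive ones.

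Tan, Qin and Yao [1] assume the stronger product condition

$$\Delta(x,y,z)\le L\,d(x,y)\,d(y,z)\quad(\forall x,y,z\in C),\tag{1.3}$$

and base their step size rule on this product. They also multiply the second step size by a parameter $\chi$. For all admissible $\chi$, they prove convergence for pseudomonotone problems and $R$-linear convergence for strongly pseudomonotone ones [1, Theorems 3.1 and 4.3]. They observe that (1.3) implies (1.2), and that their rule may be exchanged for one based on a sum of squares [1, Remarks 2.3 and 3.2]. This leaves the question of whether their own rule needs (1.3).

Recent adaptive methods for variational inequalities dispense with global Lipschitz continuity [10,11], but they do not meet this question. For $f(x,y)=\langle F(x),y-x\rangle$ on $\mathbb R^m$, both (1.2) and (1.3) say that $F$ is Lipschitz. The two conditions separate when $f(x,\cdot)$ has a kink whose position depends on $x$, as happens when a constraint is linearized inside a penalty term. We know of no earlier convergence theorem or counterexample for the product rule under (1.2).

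We answer the question for [1, Algorithm 3.1]. The parameter $\chi$, which does not affect the qualitative results under (1.3), becomes decisive under (1.2). The table shows what can be guaranteed under Conditions (A1)–(A5) of Section 3.

| Bifunction | $\chi<1$ | $\chi=1$ | $\chi>1$ |
|---|---|---|---|
| Monotone | converges (Theorem 3.1) | may fail (Theorem 5.1) | converges (Theorem 3.1) |
| Strongly pseudomonotone | may fail (Theorem 4.3) | may fail (Theorem 4.3) | converges (Theorem 4.1) |
| Pseudomonotone | may fail (Theorem 4.3) | may fail (Theorem 4.3) | may fail (Theorem 5.2) |

For strongly pseudomonotone problems with $\chi>1$, we prove that the error is $O(e^{-\kappa\sqrt{\ln n}})$ for some $\kappa>0$. Theorem 4.2 gives a strongly monotone problem with error at least $2^{-13}e^{-3\sqrt{\ln n}}$, which decays more slowly than every power of $n$. The problems in Theorems 4.2 and 4.3 violate (1.3) only by a factor that may grow as slowly as we please. All counterexamples are in $\mathbb R^2$. Theorems 4.2 and 5.2 use the nonincreasing version of the rule, and the other results cover all admissible parameters.

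Several ideas come from elsewhere. The decrease of speed along proximal iterations is classical [12], as is the comparison of a monotone evolution with its time translates [13]. Example 5.1 uses a prox-linear model [14]. Such models are known to approximate values without approximating slopes [15], and the failure we find resembles the Maratos effect [16].

Section 2 collects the tools. Section 3 states the algorithm and treats monotone problems. Section 4 gives the upper and lower bounds for strongly pseudomonotone problems. Section 5 contains the two remaining counterexamples, and Section 6 concludes.

## 2. Theoretical framework

### 2.1. Hadamard manifolds

Throughout, $\mathcal M$ is a finite-dimensional Hadamard manifold with distance $d$. Closed bounded sets are compact, $d^2$ is smooth, and $d^2(\cdot,y)$ is geodesically convex. Real-valued convex functions on $\mathcal M$ are continuous [17].

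Let $\psi:C\to\mathbb R$ be convex and continuous, and let $\lambda>0$. The function $\psi+d^2(s,\cdot)/(2\lambda)$ has a unique minimizer $z=\operatorname{prox}_{\lambda\psi}(s)$ on $C$. Its optimality condition and the comparison inequality for triangles give

$$\lambda\big(\psi(y)-\psi(z)\big)\ge\langle\exp_z^{-1}s,\exp_z^{-1}y\rangle\ge\tfrac12\big(d^2(s,z)+d^2(z,y)-d^2(s,y)\big)\quad(\forall y\in C);\tag{2.1}$$

see [18] and [1, Section 2].

### 2.2. Bifunctions

**Definition 2.1.** The bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$. It is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. It is *strongly monotone*, respectively *strongly pseudomonotone*, if the upper bound $0$ can be replaced by $-\beta d^2(x,y)$ for some $\beta>0$.

**Lemma 2.1.** *Assume (1.2). If $x_0,\dots,x_k\in C$ and $\sum_{i<k}d(x_i,x_{i+1})\le R$, then*

$$f(x_0,x_k)\le\sum_{i<k}f(x_i,x_{i+1})+7\gamma R^2.$$

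**Proof.** If $k\ge2$, some interior point satisfies $d(x_{i-1},x_i)+d(x_i,x_{i+1})\le2R/(k-1)$. Deleting it does not lengthen the chain, and raises the sum by at most $4\gamma R^2/(k-1)^2$. Repeat this until two points remain, and use $4\sum_{j\ge1}j^{-2}<7$. □

## 3. Main results

The following is [1, Algorithm 3.1].

> **Algorithm 3.1**
>
> **Initialization:** Choose $s_0\in C$, $\tau_0>0$, $\delta\in(0,1)$ and $\chi\in(0,2/(1+\delta))$. Choose $\xi_n\ge1$ and $\sigma_n\ge0$ with $\sum(\xi_n-1)<\infty$ and $\sum\sigma_n<\infty$.
>
> *Step 1.* Compute $t_n=\operatorname{prox}_{\tau_nf(s_n,\cdot)}(s_n)$. Stop if $t_n=s_n$.
>
> *Step 2.* Compute $s_{n+1}=\operatorname{prox}_{\chi\tau_nf(t_n,\cdot)}(s_n)$ and $\Delta_n=\Delta(s_n,t_n,s_{n+1})$. Set
> $$\tau_{n+1}=\min\left\{\frac{\delta\,d(s_n,t_n)\,d(t_n,s_{n+1})}{\Delta_n},\ \xi_n\tau_n+\sigma_n\right\},\tag{3.1}$$
> where the first entry is omitted if $\Delta_n\le0$. Increase $n$ and return to Step 1.

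The parameters are always taken in these ranges. We use the following conditions.

- **(A1)** $f$ is pseudomonotone, $f(x,x)=0$ on $C$, and $\Omega\neq\emptyset$.
- **(A2)** $f$ satisfies (1.2).
- **(A3)** $f(x,\cdot)$ is convex and subdifferentiable on $C$ for each $x\in C$.
- **(A4)** $f(\cdot,y)$ is upper semicontinuous for each $y\in C$.
- **(A5)** For each bounded $B\subset C$ there is $G>0$ with $|f(x,y)-f(x,z)|\le G\,d(y,z)$ for all $x,y,z\in B$.

Conditions (A1)–(A4) are those of [1], with (1.2) in place of (1.3).

**Remark 3.1.** If $C=\mathcal M$, then (A5) follows from the other conditions. For compact $B$, the function $\sup_{x\in B}f(x,\cdot)$ is finite by (A4) and convex, hence continuous. So $f$ is bounded above on bounded sets. It is also bounded below there, because convexity gives $f(x,y)\ge-f(x,\exp_x(-\exp_x^{-1}y))$. Finally, convex functions that are uniformly bounded on a ball are uniformly Lipschitz on each smaller concentric ball.

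If the algorithm stops, then $s_n\in\Omega$ by (2.1). We therefore consider infinite runs. Put

$$a_n=d(s_n,t_n),\quad b_n=d(t_n,s_{n+1}),\quad c_n=d(s_n,s_{n+1}),\qquad u_n=\frac{a_n}{\tau_n},\quad v_n=\frac{c_n}{\chi\tau_n}.$$

Thus $u_n$ and $v_n$ are the speeds of the two proximal steps. The step sizes are positive, since $a_nb_n=0$ forces $\Delta_n=0$.

We call $n$ a *cut* if $\tau_{n+1}<\tau_n$. At a cut, (A2) gives

$$\tau_n>\tau_{n+1}=\frac{\delta a_nb_n}{\Delta_n}\ge\frac{\delta a_nb_n}{\gamma(a_n^2+b_n^2)}.\tag{3.2}$$

So a small step size cannot be cut while $a_n$ and $b_n$ are comparable.

For all $y\in C$, inequality (2.1) yields

$$f(s_n,y)-f(s_n,t_n)\ge-u_nd(t_n,y),\qquad f(t_n,y)-f(t_n,s_{n+1})\ge-v_nd(s_{n+1},y).\tag{3.3}$$

Taking $y=s_n$ in (2.1) gives

$$f(s_n,t_n)\le-u_na_n,\qquad f(t_n,s_{n+1})-f(t_n,s_n)\le-v_nc_n.\tag{3.4}$$

The second inequality in (3.3) and (A2) imply

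$$f(s_{n+1},y)\ge-v_nd(s_{n+1},y)-\gamma\big(b_n^2+d^2(s_{n+1},y)\big)\quad(\forall y\in C).\tag{3.5}$$

In this section and Section 4.1, $K$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the run, but not on $n$.

**Lemma 3.1.** *Assume (A1)–(A5). Then $\{\tau_n\}$ has a limit, possibly zero, and for all large $n$,*

$$d^2(s_{n+1},y)\le d^2(s_n,y)-\kappa(a_n^2+b_n^2)+2\chi\tau_nf(t_n,y)\quad(\forall y\in C).\tag{3.6}$$

*The iterates are bounded and $\sum(a_n^2+b_n^2)<\infty$. There is $G>0$ such that $u_n,v_n\le G$ for all $n$, and*

$$\tau_{n+1}\ge\frac{\delta u_n}{2G}\,\tau_n\quad\text{at every cut.}\tag{3.7}$$

*If $\liminf v_n=0$, then $\{s_n\}$ converges to a point of $\Omega$.*

**Proof.** The limit exists because $\tau_{n+1}\le\xi_n\tau_n+\sigma_n$ [19, Lemma 1]. As in [1, (3.8)], apply (2.1) to Step 1 with test point $s_{n+1}$ and to Step 2 with test point $y$. This gives

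$$d^2(s_{n+1},y)\le d^2(s_n,y)-\chi(a_n^2+b_n^2)+(\chi-1)c_n^2+2\chi\tau_n\big(\Delta_n+f(t_n,y)\big).$$

By (3.1) and (A2), we have $2\tau_n\Delta_n\le\mu_n(a_n^2+b_n^2)$, where $\mu_n=\min\{\delta\tau_n/\tau_{n+1},\,2\gamma\tau_n\}$. Whether or not $\tau_n\to0$, we get $\limsup\mu_n\le\delta$. Since $c_n^2\le2(a_n^2+b_n^2)$ and $\min\{\chi,2-\chi\}>\chi\delta$, inequality (3.6) follows.

For $y\in\Omega$ we have $f(t_n,y)\le0$. Hence $d(s_n,y)$ is eventually nonincreasing, the series converges, and the iterates lie in a ball. Let $G$ be the constant of (A5) for the intersection of this ball with $C$. Then (3.4) gives $u_n,v_n\le G$. Also $\Delta_n\le2Gb_n$, which gives (3.7).

Finally, suppose that $v_n\to0$ along a subsequence. We may assume that $s_n$, and hence $t_n$, converges along it to some $\bar s$. By (3.3),

$$f(t_n,y)\ge-Gb_n-v_nd(s_{n+1},y)\quad(\forall y\in C).$$

Thus $\bar s\in\Omega$ by (A4). Since $d(s_n,\bar s)$ is eventually nonincreasing, $s_n\to\bar s$. □

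Under (1.3) the step sizes stay away from zero. The next lemma describes the case that (1.2) adds.

**Lemma 3.2.** *Assume (A1)–(A5) and $\tau_n\to0$. Then there are infinitely many cuts, and the following hold for all large $n$.*

*(i) $\kappa a_n\le c_n\le Ka_n$, $b_n\le Ka_n$ and $\Delta_n\le Ka_n^2$.*

*(ii) If $n$ is a cut, then $b_n\le K\tau_{n+1}a_n$ and $|\chi v_n-u_n|\le K\tau_nu_n$.*

*(iii) $u_{n+1}\le(1+K\tau_n+K\tau_{n+1})v_n$.*

*(iv) If $\chi>1$, then $v_n\le(1+K\tau_n)u_n$.*

**Proof.** A positive sequence tending to zero decreases infinitely often. Apply (2.1) to Step 1 with test point $s_{n+1}$ and to Step 2 with test point $t_n$. We obtain

$$(\chi+1)b_n^2+(\chi-1)(a_n^2-c_n^2)\le2\chi\tau_n\Delta_n.\tag{3.8}$$

(i) Put $z_n=b_n/(a_n+c_n)\in[0,1]$. Since $|a_n-c_n|\le b_n$, (3.8) and (A2) give

$$(\chi+1)z_n^2\le|\chi-1|z_n+4\chi\gamma\tau_n.$$

Thus $\limsup z_n\le|\chi-1|/(\chi+1)<1$. It follows that $a_n$ and $c_n$ are comparable, and the other two bounds follow from this.

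(ii) At a cut, $b_n=\tau_{n+1}\Delta_n/(\delta a_n)\le K\tau_{n+1}a_n$. Now divide $|c_n-a_n|\le b_n$ by $\tau_n$.

(iii) We have $b_n^2/\tau_{n+1}\le K\tau_nv_n^2$. This follows from (i) if $n$ is not a cut, and from (i) and (ii) if it is. Put $y=t_{n+1}$ in (3.5), use (3.4) at index $n+1$, and divide by $\tau_{n+1}$. The result is

$$(1-\gamma\tau_{n+1})u_{n+1}^2\le v_nu_{n+1}+K\tau_nv_n^2.$$

If $u_{n+1}\ge v_n$, the right side is at most $(1+K\tau_n)v_nu_{n+1}$, and (iii) follows. Otherwise (iii) is immediate.

(iv) We may assume $c_n>\chi a_n$. Substituting $b_n\ge c_n-a_n$ in (3.8) gives

$$(c_n-a_n)(c_n-\chi a_n)\le\chi\tau_n\Delta_n\le K\tau_na_n^2.$$

Since $c_n-a_n\ge(\chi-1)a_n$, we conclude that $c_n-\chi a_n\le K\tau_na_n$. □

**Theorem 3.1.** *Assume (A1)–(A5). If $f$ is monotone and $\chi\ne1$, then the sequence $\{s_n\}$ generated by Algorithm 3.1 converges to a solution of EP (1.1).*

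**Proof.** Put $\underline v=\liminf v_n$ and $\overline v=\limsup v_n\le G$. By Lemma 3.1, it suffices to rule out $\underline v>0$.

Suppose that $\underline v>0$. Since $\sum c_n^2<\infty$, we have $\sum\tau_n^2<\infty$, so Lemma 3.2 applies. For large $n$, both $a_n$ and $c_n$ are comparable to $\tau_n$, and (3.7) gives $\tau_n\le K\tau_{n+1}$. By monotonicity and (3.4),

$$\begin{aligned}f(s_n,s_{n+1})&=\Delta_n+\big[f(s_n,t_n)+f(t_n,s_n)\big]+\big[f(t_n,s_{n+1})-f(t_n,s_n)\big]\\&\le-v_nc_n+K\tau_n^2.\end{aligned}\tag{3.9}$$

Compare (3.9) at index $n+1$ with (3.5) for $y=s_{n+2}$. After division by $c_{n+1}$, we get

$$v_{n+1}\le v_n+K\tau_{n+1}.\tag{3.10}$$

We claim that $\{v_n\}$ converges, and distinguish two cases.

*Case 1: $\sum\tau_n<\infty$.* The claim follows from (3.10).

*Case 2: $\sum\tau_n=\infty$.* Let $T_n=\chi\sum_{j<n}\tau_j$. Define $x:[0,\infty)\to C$ by following the geodesic from $s_n$ to $s_{n+1}$ with speed $v_n$ during $[T_n,T_{n+1}]$. On this interval $d^2(x(\cdot),y)$ is convex, so its derivative is largest at the right endpoint. Hence (2.1) gives

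$$\frac12\frac{d}{dr}d^2(x(r),y)\le f(t_n,y)-f(t_n,s_{n+1})\le f(t_n,y)+K\tau_n\quad(\forall y\in C).$$

Fix $h\in(0,1)$; the constants below do not depend on $h$. If $r\in(T_n,T_{n+1})$ and $r+h\in(T_m,T_{m+1})$, then (A5) and monotonicity yield

$$\frac12\frac d{dr}d^2\big(x(r),x(r+h)\big)\le f(t_n,t_m)+f(t_m,t_n)+K(\tau_n+\tau_m)\le K(\tau_n+\tau_m).$$

The right side is integrable in $r$, because $\sum\tau_n^2<\infty$. Therefore $D_h=\lim_{r\to\infty}d(x(r),x(r+h))$ exists. Take $r=T_n$ along a subsequence with $v_n\to\underline v$. By (3.10),

$$D_h\le h(\underline v+Kh).\tag{3.11}$$

Next choose $m\to\infty$ with $v_m\to\overline v$, and $n=n(m)$ with $T_m-T_n\to h$. By (3.10), $v_j\ge\overline v-Kh-o(1)$ for $n\le j<m$. Lemma 2.1 and (3.9) give

$$f(s_n,s_m)\le-\sum_{j=n}^{m-1}\chi\tau_jv_j^2+Kh^2+o(1)\le-h\overline v^2+Kh^2+o(1).$$

On the other hand, (3.5) at index $n-1$ gives $f(s_n,s_m)\ge-\overline vD_h-Kh^2-o(1)$. Together with (3.11), these bounds show that $\overline v^2\le\overline v\,\underline v+Kh$. Letting $h\to0$ proves the claim.

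Write $v=\lim v_n>0$, and let $n$ be a large cut. Then $b_n\le K\tau_n^2$ by Lemma 3.2(ii). Conditions (A2) and (A5) and the first inequality in (3.3) give

$$f(s_{n+1},s_{n+2})\ge f(s_n,s_{n+2})-f(s_n,s_{n+1})-K\tau_{n+1}^2\ge-u_nc_{n+1}-K\tau_{n+1}^2.$$

By (3.9) at index $n+1$, it follows that $v_{n+1}\le u_n+o(1)$. Lemma 3.2(iii) gives $u_n\le v_{n-1}+o(1)$. Hence $u_n\to v$ along the cuts. But Lemma 3.2(ii) gives $u_n\to\chi v$ along the cuts. This contradicts $\chi\neq1$. □

## 4. Upper and lower bounds for strongly pseudomonotone EPs

### 4.1. Rate of convergence for χ > 1

When $\chi>1$, each late cut divides the speed by approximately $\chi$. This limits the number of cuts that can occur before a given accuracy is reached.

**Theorem 4.1.** *Assume (A1)–(A5). Let $f$ be strongly pseudomonotone with solution $s^*$, and let $\chi>1$. For each infinite run of Algorithm 3.1 there are $K,\kappa>0$ such that*

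$$d(s_n,s^*)\le Ke^{-\kappa\sqrt{\ln n}}\quad(\forall n\ge1).$$

**Proof.** Put $r_n=d(s_n,s^*)$ and $\tilde r_n=d(t_n,s^*)$. Here $r_n>0$, because the run does not stop. We have $f(t_n,s^*)\le-\beta\tilde r_n^2$ and $r_n^2\le2(a_n^2+\tilde r_n^2)$. Since $\{\tau_n\}$ is bounded, (3.6) implies

$$r_{n+1}\le e^{-\kappa\tau_n}r_n\quad(\forall n\ge n_0)\tag{4.1}$$

for some $n_0$. If $\lim\tau_n>0$, the convergence is $R$-linear and we are done. So assume $\tau_n\to0$, and enlarge $n_0$ until Lemma 3.2 applies.

The two inequalities in (3.3) give

$$\beta\tilde r_n^2\le v_n(\tilde r_n+b_n)-f(t_n,s_{n+1})\le v_n(\tilde r_n+b_n)+\Delta_n+u_nb_n\le Ku_n(\tilde r_n+u_n).$$

Hence $\tilde r_n\le Ku_n$, and so

$$r_n\le Ku_n.\tag{4.2}$$

Let $S_n=\sum_{j=n_0}^{n-1}\tau_j$, and let $N_n$ be the number of cuts in $[n_0,n)$. We multiply the estimates of Lemma 3.2, using (ii) and (iii) at cuts and (iii) and (iv) elsewhere. This gives

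$$u_n\le Ke^{KS_n}\chi^{-N_n}.\tag{4.3}$$

Set $H_n=\ln(K_0/r_n)$, where $K_0$ is a large constant for which $H_n\ge1$. By (4.1), $S_n\le KH_n$. Then (4.2) and (4.3) give $N_n\le KH_n$.

If $j\in[n_0,n)$ is a cut, then (3.7), (4.2) and $r_j\ge r_n$ yield $\tau_{j+1}\ge\kappa r_n\tau_j\ge e^{-H_n}\tau_j$, provided $K_0$ is large enough. At the other indices the step size does not decrease. Therefore

$$(n-n_0)\,\tau_{n_0}e^{-H_nN_n}\le S_n\le KH_n.$$

Thus $\ln n\le KH_n^2$ for large $n$, which is the assertion. □

### 4.2. Bifunctions that almost satisfy the product condition

From now on $C=\mathcal M=\mathbb R^2$, and we write $x=(x^{(1)},x^{(2)})$. All our bifunctions are continuous and convex in the second variable, so they satisfy (A3)–(A5). When studying one iteration, we drop the index and write $s,t,s^+,\tau,\tau^+,a,b,c,\Delta$.

**Remark 4.1.** Multiplying $f$ by a positive constant, and dividing $\tau_0$ and all $\sigma_n$ by it, leaves the iterates unchanged. In each construction we may therefore assume that $\tau_0$ is as small as we need.

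Fix a nondecreasing unbounded function $\ell:(0,\infty)\to[1,\infty)$. We consider the following relaxation of (1.3): for some $L>0$,

$$\Delta(x,y,z)\le L\,|x-y|\,|y-z|\;\ell\!\left(\frac{|x-y|}{|y-z|}\right)\quad(x\ne y\ne z).\tag{4.4}$$

For $r>0$, let $Q(r)$ be the least positive integer with $\ell(Q(r))\ge1/r$. The function $\omega(r)=\min\{1/4,\,r,\,1/Q(r)\}$ is positive and nondecreasing. Put

$$\eta(r)=\int_0^{|r|}(|r|-w)\,\omega(w)\,dw.$$

Then $\eta$ is even, convex and $C^1$. For $r>0$ it satisfies

$$0<\eta(r)\le\min\{r^2/8,\,r^3\},\qquad \eta'(r)\le\min\{r/4,\,r^2\},\qquad \ell\big(r^2/\eta(r)\big)\ge1/r.\tag{4.5}$$

For a convex function $g:\mathbb R\to\mathbb R$, define

$$f_g(x,y)=\langle x,y-x\rangle+g(y^{(1)})-g(x^{(1)})+\max\big\{y^{(2)},\,2\eta(y^{(1)}-x^{(1)})-y^{(2)}\big\}-|x^{(2)}|.$$

**Lemma 4.1.** *The bifunction $f_g$ is strongly monotone with $\beta=1/2$. It satisfies (1.2) with $\gamma=1$ and (4.4) with $L=4$. If $0$ minimizes $g$, then $\Omega=\{0\}$.*

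**Proof.** Let $E(x,y)$ be the maximum in the definition of $f_g$, minus $|y^{(2)}|$. Then

$$0\le E(x,y)\le2\eta(y^{(1)}-x^{(1)})\le\tfrac14|x-y|^2.$$

Moreover, $E$ is $2$-Lipschitz as a function of $y^{(2)}$, and also as a function of the value of $\eta$. We have

$$f_g(x,y)+f_g(y,x)=-|x-y|^2+E(x,y)+E(y,x),$$

which proves strong monotonicity. Also,

$$\Delta(x,y,z)=\langle x-y,z-y\rangle+E(x,z)-E(x,y)-E(y,z).\tag{4.6}$$

Put $a=|x-y|$ and $b=|y-z|$. Then (4.6) is at most $ab+(a+b)^2/4\le a^2+b^2$, which is (1.2).

If $a\le b$, then $E(x,z)-E(y,z)\le2a\eta'(a+b)\le ab$. If $b<a$, then

$$E(x,z)-E(x,y)\le2b\eta'(a+b)+2\min\{b,\eta(a)\}\le ab+2\min\{b,\eta(a)\}.$$

The last minimum is at most $ab\,\ell(a/b)$. This is clear when $\eta(a)\le ab$. Otherwise $a/b>a^2/\eta(a)$, and (4.5) gives $a\,\ell(a/b)\ge1$. This proves (4.4).

Finally, $f_g(0,y)\ge g(y^{(1)})-g(0)$, and strong monotonicity gives uniqueness. □

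We record the optimality conditions. One has $y=\operatorname{prox}_{\lambda f_g(x,\cdot)}(s)$ if and only if, for some $\vartheta\in[0,2]$,

$$\frac{s^{(1)}-y^{(1)}}\lambda\in x^{(1)}+\partial g(y^{(1)})+\vartheta\eta'(y^{(1)}-x^{(1)}),\qquad\frac{s^{(2)}-y^{(2)}}\lambda=x^{(2)}+1-\vartheta.\tag{4.7}$$

Here $\vartheta=0$ is required if $y^{(2)}>\eta(y^{(1)}-x^{(1)})$, and $\vartheta=2$ if the opposite strict inequality holds. The second equation shows that

$$|x^{(2)}|+\frac{|s^{(2)}|+\eta(y^{(1)}-x^{(1)})}{\lambda}<1\quad\Longrightarrow\quad y^{(2)}=\eta(y^{(1)}-x^{(1)}).\tag{4.8}$$

### 4.3. A matching lower bound for χ > 1

**Theorem 4.2.** *Fix the parameters of Algorithm 3.1 with $\chi>1$, $\xi_n\equiv1$ and $\sigma_n\equiv0$, and fix $\ell$ as above. There is a continuous strongly monotone bifunction on $\mathbb R^2$ that satisfies (A1)–(A5) and (4.4), has $\Omega=\{0\}$, and for which the run from $s_0=(1,0)$ satisfies*

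$$|s_n|\ge2^{-13}e^{-3\sqrt{\ln n}}\quad(\forall n\ge1).$$

**Proof.** Let $q=1/16$, and let $\tau_0$ be small in terms of $\chi$ and $\delta$. We choose $1=p_0>p_1>\cdots$ with $p_k\in[q^k/2,q^k]$. The function $g$ will vanish on $(-\infty,0]$, have slope $q^k$ on $(p_{k+1},p_k)$, and have slope $1$ on $(1,\infty)$. Lemma 4.1 then gives the required properties of $f_g$.

We construct the $p_k$ inductively, together with indices $n_k$ such that

$$s_{n_k}=(p_k,0),\qquad\tau_{n_k}\le\tau_0q^{k(k-1)/2}.\tag{4.9}$$

All points computed up to $s_{n_k}$ will have first coordinate at least $p_k$. By (4.7), they remain the iterates for every convex continuation of $g$ whose left slope at $p_k$ is $q^k$. Start with $n_0=0$.

Given (4.9), continue $g$ provisionally with slope $q^k$ on $(-\infty,p_k)$, and put $\tau=\tau_{n_k}$. Consider an iteration with $q^{k+1}<s^{(1)}\le p_k$ and $0\le s^{(2)}\le\tau^2q^{2k}$. Write $V=s^{(1)}+q^k\in[q^k,2q^k]$. The first relation in (4.7) gives

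$$s^{(1)}-t^{(1)}=\tau V(1+O(\tau)),\qquad s^{(1)}-s^{+(1)}=\chi\tau V(1+O(\tau)),$$

uniformly in $k$. By (4.8) and (4.5), the second coordinates of $t$ and $s^+$ also lie in $[0,\tau^2q^{2k}]$. Hence $b/a=\chi-1+O(\tau)$, and (3.2) excludes a cut.

The step size therefore stays equal to $\tau$ up to the first index $n$ with $s_n^{(1)}\le q^{k+1}$. Each iteration lowers the first coordinate by at most $5\tau q^k$, so

$$n-n_k\ge\frac1{12\tau}.\tag{4.10}$$

Now put $V=s_n^{(1)}+q^k$ and $p_{k+1}=s_n^{(1)}-\tau V/2$. Then $p_{k+1}\in[q^{k+1}/2,q^{k+1}]$. Change the slope of $g$ to $q^{k+1}$ on the left of $p_{k+1}$. Since $\chi>1$, all points computed so far have first coordinate at least $s_n^{(1)}$, so they are unaffected. We claim that

$$t_n=\big(p_{k+1},\eta(\tau V/2)\big),\qquad s_{n+1}=(p_{k+1},0).$$

For both points, the second equation in (4.7) gives $\vartheta=1+O(\tau)\in[0,2]$. The left side of the first relation is $V/2$ for $t_n$ and $V/(2\chi)$ for $s_{n+1}$, so it lies in $[V/4,V/2]$. The right side is a translate, by $O(\tau V)$, of

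$$s_n^{(1)}+[q^{k+1},q^k]\supset[V/8,V].$$

This proves the claim.

We now have $a_n=\tau V(1/2+O(\tau))$ and $b_n=\eta(\tau V/2)>0$. Formula (4.6) gives $\Delta_n=(2+O(\tau))b_n$. Consequently

$$\tau_{n+1}\le\delta\tau V\big(\tfrac14+O(\tau)\big)\le q^k\tau.$$

Thus (4.9) holds for $k+1$ with $n_{k+1}=n+1$, and the induction is complete.

By (4.9) and (4.10), $n_{k+1}\ge q^{-k(k-1)/2}$. If $n_{k+1}\le n\le n_{k+2}$, then $k-1\le\sqrt{2\ln n/\ln16}$, and therefore

$$|s_n|\ge p_{k+2}\ge\tfrac12q^3q^{k-1}\ge2^{-13}e^{-\sqrt{2\ln16\,\ln n}}\ge2^{-13}e^{-3\sqrt{\ln n}}.$$

For $n\le n_1$ we have $|s_n|\ge q/2$. □

### 4.4. Failure of convergence for χ ≤ 1

**Theorem 4.3.** *Fix any parameters of Algorithm 3.1 with $\chi\le1$, and fix $\ell$ as above. There is a continuous strongly pseudomonotone bifunction on $\mathbb R^2$ satisfying (A1)–(A5) and (4.4) such that, for all $s_0$ in a nonempty open set, $\{s_n\}$ converges to a point outside $\Omega$.*

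**Proof.** Let $f_0$ be the bifunction $f_g$ with $g=0$, and set

$$f=\max\{f_0,\ (2/\chi)f_0\}.$$

The function $r\mapsto\max\{r,2r/\chi\}$ is convex, increasing and subadditive, and it is the identity on $(-\infty,0]$. By Lemma 4.1, $f$ is convex in its second variable and strongly pseudomonotone, with $\Omega=\{0\}$. It satisfies (1.2) and (4.4) with the constants multiplied by $2/\chi$.

Consider an iteration with

$$|s^{(1)}-1|\le\varepsilon,\qquad\tau\le\varepsilon,\qquad|s^{(2)}|\le\varepsilon\tau.\tag{4.11}$$

Below, $o(1)$ tends to zero with $\varepsilon$, uniformly under (4.11).

The point $t=\operatorname{prox}_{\tau f_0(s,\cdot)}(s)$ satisfies $f_0(s,t)\le0$. Since $f\ge f_0$ with equality at $(s,t)$, this point is also the result of Step 1 for $f$. Put $\alpha=s^{(1)}-t^{(1)}$ and $h=\eta(\alpha)$. By (4.5), (4.7) and (4.8),

$$\alpha=\tau s^{(1)}+O(\tau^3),\qquad t^{(2)}=h,\qquad 0<h=O(\tau^3).$$

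For $y=(t^{(1)}+\zeta,\eta(\zeta))$ we have

$$f_0(t,y)=t^{(1)}\zeta+(1+h)(\eta(\zeta)-h).$$

This expression has a zero $\zeta\in(0,2h)$, and $\zeta=(1+o(1))h$. Fix the corresponding $y$. Solving (4.7) with $x=t$ for $\lambda$ and $\vartheta$, we find

$$\lambda=\frac{\alpha-\zeta+(s^{(2)}-\eta(\zeta))\eta'(\zeta)}{t^{(1)}+(1+h)\eta'(\zeta)}=\tau+\tau^2+O(\tau^3),\qquad\vartheta=1+o(1).$$

Thus $y=\operatorname{prox}_{\lambda f_0(t,\cdot)}(s)$ with $\lambda\in[\chi\tau,2\tau]$. For such $\lambda$ we have $\chi\tau f\ge\lambda f_0$, with equality at $(t,y)$. Hence $s^+=y$.

It follows that $a=(1+o(1))\tau$ and $b=(\sqrt2+o(1))h$. Also $E(s,t)=E(t,s^+)=0$, while

$$E(s,s^+)=2\big(\eta(\alpha-\zeta)-\eta(\zeta)\big)=(2+o(1))h.$$

So the quantity (4.6) equals $(2+o(1))h$. In particular, $f_0(s,s^+)\le-a^2/\tau+O(h)<0$. Hence $f$ and $f_0$ agree at all three pairs that enter $\Delta$, and (3.1) gives

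$$\tau^+=\Big(\frac\delta{\sqrt2}+o(1)\Big)\tau.$$

For small $\varepsilon$, we conclude that $\tau^+\le3\tau/4$, $|s^+-s|\le2\tau$ and $|s^{+(2)}|=\eta(\zeta)\le\varepsilon\tau^+$.

Now let $\tau_0\le\varepsilon/16$, $|s_0^{(1)}-1|<\varepsilon/2$ and $|s_0^{(2)}|<\varepsilon\tau_0$. By induction, (4.11) holds at every iteration, and the path has total length at most $8\tau_0$. Its limit has first coordinate at least $1-\varepsilon$, so it is not the solution. □

## 5. Counterexamples for monotone and pseudomonotone EPs

The first example shows that Theorem 3.1 must exclude the classical choice $\chi=1$. It is an exact penalty formulation of a variational inequality on the unit disc, with the constraint linearized. We write $r_+=\max\{r,0\}$.

**Example 5.1.** Let $w=(2,0)$ and

$$h(x)=\tfrac12(|x|^2-1),\qquad h_x(y)=h(x)+\langle x,y-x\rangle=h(y)-\tfrac12|x-y|^2.$$

Define

$$f(x,y)=\langle x-w,y-x\rangle+10\big(h_x(y)_+-h(x)_+\big).$$

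Since $h_x\le h$, this bifunction is strongly monotone with $\beta=1$. Its solution is $(1,0)$. Moreover,

$$\Delta(x,y,z)=\langle x-y,z-y\rangle+10\big(h_x(z)_+-h_y(z)_++h(y)_+-h_x(y)_+\big),\tag{5.1}$$

so (1.2) holds with $\gamma=11/2$.

**Theorem 5.1.** *Fix any parameters of Algorithm 3.1 with $\chi=1$. For a suitable positive multiple of the bifunction in Example 5.1, and all $s_0$ in a nonempty open set, $\{s_n\}$ converges to a point outside $\Omega$.*

**Proof.** Let $z=(3/4,\sqrt7/4)$. Then $|z|=1$, $\langle w,z\rangle=3/2$ and $|w-\frac32z|=\sqrt7/2$. Consider an iteration with

$$|s-z|\le\varepsilon,\qquad\tau\le\varepsilon,\qquad|h(s)|\le\varepsilon\tau.\tag{5.2}$$

We claim that $t=s-\tau(\mu s-w)$ and $s^+=s-\tau(\nu t-w)$, where

$$\mu=\frac{\langle w,s\rangle+h(s)/\tau}{|s|^2},\qquad\nu=\frac{\langle w,t\rangle+h_t(s)/\tau}{|t|^2}.$$

These choices give $h_s(t)=h_t(s^+)=0$. As $\varepsilon\to0$, both $\mu$ and $\nu$ equal $3/2+o(1)$. The multipliers $\mu-1$ and $\nu-1$ therefore lie in $[0,10]$, which verifies both optimality conditions.

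We obtain $a=(\sqrt7/2+o(1))\tau$, $h(t)=a^2/2$ and $h(s^+)=b^2/2$. Moreover,

$$s^+-t=\tau\mu(s-t)+\tau(\mu-\nu)t.$$

The component of this vector orthogonal to $t$ has length at most $\tau\mu a$. Its component along $t$ has length $a^2/(2|t|)$, because $h_t(s^+)=0$. Hence, for small $\varepsilon$,

$$\frac{a^2}{2|t|}\le b\le\frac94\tau a.$$

In particular $h_s(s^+)=(b^2-c^2)/2<0$, and (5.1) gives $\Delta=(5+o(1))a^2$. Therefore

$$\delta\tau/10\le\tau^+\le\tau/2,\qquad|s^+-s|\le2\tau,\qquad 0\le h(s^+)=O(\tau^4).$$

For small $\varepsilon$, the last bound implies $h(s^+)\le\varepsilon\tau^+$.

Take $\tau_0\le\varepsilon/8$, $|s_0-z|<\varepsilon/2$ and $|h(s_0)|<\varepsilon\tau_0$. By induction, (5.2) always holds and the path has length at most $4\tau_0$. Its limit is within $\varepsilon$ of $z$, and so differs from $(1,0)$. □

The last example shows that pseudomonotonicity alone does not suffice when $\chi>1$. The iterates travel around the solution and regain on each lap the speed lost at a cut.

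**Example 5.2.** Identify $\mathbb R^2$ with $\mathbb C$. Let $\Lambda:[-\pi,\pi]\to[0,20]$ be smooth, equal to $20$ on $[-1/4,1/4]$, and zero outside $[-1/2,1/2]$. Put $k(\theta)=\theta^2-\theta$ and

$$\phi(\theta,u)=-u+\Lambda(\theta)\big((k(\theta)-u)_+-k(\theta)_+\big).$$

Define $f(0,y)=0$ and

$$f(x,y)=|x|^2\phi\big(\arg x,\operatorname{Im}(y/x)\big)\quad(x\ne0).$$

**Lemma 5.1.** *This bifunction is continuous, satisfies (A1)–(A5), and has $\Omega=\{0\}$.*

**Proof.** The function $\phi(\theta,\cdot)$ is convex, vanishes at $0$, and has slopes in $[-21,-1]$. Hence $f(x,\cdot)$ is convex and $|f(x,y)|\le21|x||x-y|$, which also gives continuity at $x=0$. The sign of $f(x,y)$ is that of $-\operatorname{Im}(y\bar x)$. So $f$ is pseudomonotone and $\Omega=\{0\}$. It remains to prove (1.2).

Let $P$ be a primitive of the $2\pi$-periodic function that equals $-1-\Lambda$ on $(-\pi,0)$ and $-1$ on $(0,\pi)$. Uniformly in $\theta$,

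$$\phi(\theta,u)=P(\theta+u)-P(\theta)+O(u^2).\tag{5.3}$$

Indeed, if $k(\theta)$ is replaced by $-\theta$, then (5.3) holds because $\Lambda$ is Lipschitz. This replacement changes $\phi$ by at most $20\theta^2$, and does not change it when $|u|\le|\theta|/2$. So it contributes only $O(u^2)$.

Given $x,y,z$, put $r=|x-y|+|y-z|$. If $|y|\le4r$, each term of $\Delta(x,y,z)$ is $O(r^2)$. Otherwise choose a branch of the argument on the disc of radius $r$ about $y$. For any two points $x',x''$ among $x,y,z$, formula (5.3) gives

$$f(x',x'')=|y|^2\big(P(\arg x'')-P(\arg x')\big)+O(r^2).$$

The main terms cancel in $\Delta(x,y,z)$, which proves (1.2). □

**Theorem 5.2.** *Fix the parameters of Algorithm 3.1 with $\chi>1$, $\xi_n\equiv1$ and $\sigma_n\equiv0$. For a suitable positive multiple of the bifunction in Example 5.2 and a suitable $s_0$, the cluster points of $\{s_n\}$ form a circle of positive radius about $0$. None of them solves EP (1.1).*

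**Proof.** Let $\tau_0$ be small. The point $y=\operatorname{prox}_{\lambda f(x,\cdot)}(s)$ is given by

$$\operatorname{Re}(y/x)=\operatorname{Re}(s/x),\qquad\operatorname{Im}(y/x)=\operatorname{prox}_{\lambda\phi(\arg x,\cdot)}\big(\operatorname{Im}(s/x)\big).\tag{5.4}$$

Every iteration therefore has the form

$$t=s(1+i\tau\rho_1),\qquad s^+=s+i\chi\tau\rho_2t,\qquad\rho_1,\rho_2\in[1,21].\tag{5.5}$$

In particular $|s^+|/|s|=1+O(\tau^2)$. By homogeneity, the evolution of $(\arg s,\tau)$ does not depend on $|s|$.

*Step 1: a cut.* Let $s=e^{-i\alpha}$ with $3\tau\le\alpha\le6\tau$. Where $\Lambda=20$, the scalar proximal map in (5.4) sends $u$ to the kink $k$ exactly when $k-u\in[\lambda,21\lambda]$. For both proximal steps this difference is $\alpha+O(\alpha^2)$. Since $1<\chi<2$, both land on the kink. Thus $t=s(1+i(\alpha+\alpha^2))$, and expansion gives

$$t=1+\tfrac12\alpha^2+i\alpha^2+O(\alpha^3),\qquad s^+=1-\tfrac12\alpha^2+O(\alpha^3).$$

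Hence $a=\alpha+\alpha^2$ and $b=\sqrt2\alpha^2+O(\alpha^3)$. Moreover,

$$f(s,s^+)-f(s,t)=21\alpha^2+O(\alpha^3),\qquad f(t,s^+)=\alpha^2+O(\alpha^3).$$

It follows that

$$\tau^+=\frac{\sqrt2\,\delta}{20}\,\alpha\,(1+O(\tau))\le\frac\tau2,\qquad|\arg s^+|\le(\tau^+)^2.\tag{5.6}$$

Both $\tau^+$ and $\arg s^+$ depend continuously on $(\alpha,\tau)$.

*Step 2: the rest of a lap.* Define a Lipschitz function $\rho$ on $\mathbb R$ to be $1$ on $(-\infty,\pi]$, $1+\Lambda(\theta-2\pi)$ on $[\pi,2\pi]$, and $21$ on $[2\pi,\infty)$. Lift arguments to $\mathbb R$. By a *free iteration* we mean (5.5) with $\rho_1=\rho(\arg s)$, $\rho_2=\rho(\arg t)$ and $\tau$ unchanged. If $\theta=\arg s$, a free iteration gives

$$\arg t=\theta+\tau\rho(\theta)+O(\tau^2),\qquad\arg s^+=\theta+\chi\tau\rho(\theta)+O(\tau^2).$$

A free iteration with $\arg s\ge-\tau^2$ and $\arg s^+\le2\pi-3\tau$ is an iteration of Algorithm 3.1. To see this, consider either proximal step in (5.4), with $x=s$ or $x=t$.

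- If $\arg x\le1/2$, the proposed point lies to the right of the kink, where the slope is $-1$.
- If $\arg x\ge2\pi-1/2$, the kink is at least $2\pi-\arg x$. The proposed point lies to its left, where the slope is $-\rho(\arg x)$.
- In the remaining range $\Lambda=0$, and the slope is $-1$.

Finally, $b/a=\chi-1+O(\tau)$, so (3.2) excludes a cut.

Put $Z(\theta)=\int_0^\theta dr/\rho(r)$. A free iteration increases $Z$ by $\chi\tau+O(\tau^2)$. So $N\ge1$ free iterations, started at an angle in $[-\tau^2,\tau^2]$, end at an angle $\Theta$ with

$$Z(\Theta)=N\chi\tau(1+O(\tau)).\tag{5.7}$$

*Step 3: a cut on every lap.* Take $s_0=e^{i\varphi}$. Call a compact interval $I$ of values of $\varphi$ *good at index $n$* if:

- $\arg s_n\equiv-\alpha\pmod{2\pi}$, where $\alpha$ and $\tau_n$ are continuous on $I$;
- $\alpha/\tau_n$ maps $I$ onto $[3,6]$;
- $\max_I\tau_n\le1.1\min_I\tau_n$.

The interval $[-6\tau_0,-3\tau_0]$ is good at index $0$. Suppose $I$ is good at index $n$. Choose $\varphi',\varphi''\in I$ at which $\alpha/\tau_n$ equals $3$ and $6$, respectively. By (5.6), $\tau_{n+1}(\varphi'')\ge1.7\,\tau_{n+1}(\varphi')$. Choose an integer $N$ with

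$$N\chi\tau_{n+1}(\varphi')=\big(\tfrac34+O(\tau_0)\big)Z(2\pi).$$

Let $\Theta(\varphi)$ be the angle reached by $N$ free iterations from $s_{n+1}$, whose argument is taken near $0$. This is a continuous function on $I$. By (5.7), the ratio $(2\pi-\Theta)/\tau_{n+1}$ exceeds $6$ at $\varphi'$ and is negative at $\varphi''$. It therefore maps some compact subinterval $I'$ onto $[3,6]$.

On $I'$, Step 2 shows that these free iterations are iterations of the algorithm. Also, (5.7) gives $N\chi\tau_{n+1}=Z(2\pi)(1+O(\tau_0))$ on $I'$. Hence $I'$ is good at index $n+1+N$.

Choose $\varphi$ in the intersection of the resulting nested intervals. The run makes infinitely many laps, and the step size is at least halved on each. A lap with step size $\tau$ has $O(1/\tau)$ iterations, so $\sum\tau_n^2<\infty$. By (5.5), $|s_n|$ tends to a positive limit. The argument of $s_n$ increases to infinity with increments tending to zero. The cluster set is therefore a full circle. □

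**Remark 5.1.** The failures above are caused by the step size rule. Suppose that $a_nb_n$ in (3.1) is replaced by $(a_n^2+b_n^2)/2$, as in [6] and [1, Remark 3.2]. Then (1.2) gives $\tau_n\ge\min\{\tau_0,\delta/(2\gamma)\}$, and (3.6) still holds. The modified algorithm converges in all four examples, and does so $R$-linearly in the three strongly pseudomonotone ones.

## 6. Conclusions

Under Conditions (A1)–(A5), we determined the values of $\chi$ for which the first algorithm of Tan, Qin and Yao is guaranteed to converge on monotone, strongly pseudomonotone and pseudomonotone problems. For $\chi>1$, the worst-case error on strongly pseudomonotone problems is $\exp(-\Theta(\sqrt{\ln n}))$, attained with nonincreasing step sizes. Their product condition cannot be replaced by Mastroeni's condition in [1, Theorem 3.1], nor by any condition of the form (4.4) in [1, Theorem 4.3]. We have not treated their other two algorithms, or the exact rate for a prescribed positive sequence $\{\sigma_n\}$.
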